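\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, geometry, enumitem, mathptmx}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\Qb}{\overline{\QQ}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\PGL}{PGL}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On the Fixed Point Problem for Arithmetic in Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{Fixed Point~(FP)} problem of Ak\c{c}am, Hono and Narendran for the theory that motivated it, namely arithmetic. A substitution is then the body of a loop, and the question is whether the loop preserves the value of some non-constant expression. We show that this is decidable for substitutions in \emph{two} variables by polynomials or rational functions with algebraic coefficients, and that all fixed points can be computed. In other words, one can decide whether a rational map of the plane over a number field has a rational first integral. The main step is a computable degree bound for dominant maps that are not invertible.
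\end{abstract}

\section{Introduction}

In unification we are given terms and look for a substitution. Ak\c{c}am, Hono and Narendran~\cite{AHN} proposed a family of dual problems, in which substitutions are given and we look for a term. They were motivated by loops over numerical variables. The body of such a loop is a substitution~$\theta$, and a term $t$ with $\theta(t) \approx t$ is a quantity that the loop conserves. The decidability results in~\cite{AHN} and its sequel~\cite{ACHNP} are about string rewriting systems. Here we return to arithmetic.

Modulo the axioms of commutative rings a term is a polynomial, and if division is allowed it is a rational function. A term such as $x-x$ is fixed by every substitution, so we call a fixed point \emph{non-trivial} if it is not equal to a constant. With two variables the problem reads as follows.\\

\noindent
{\large\bf Fixed Point Problem (FP)}

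\begin{description}[align=left]
\item[Input:] A number field $k$ (for instance $\QQ$) and a substitution $\theta = \{x \mapsto f_1, \, y \mapsto f_2\}$, where $f_1, f_2 \in k(x,y)$.
\item[Question:] Is there a non-constant $t \in k(x,y)$ with $\theta(t) = t$?
\end{description}

\noindent
In the \emph{ring version} of the problem, $f_1$, $f_2$ and $t$ are polynomials.

\medskip
\noindent
\underline{Example 1}: Let $\theta = \{x \mapsto (x+y)/2, \; y \mapsto 2xy/(x+y)\}$, which replaces two numbers by their arithmetic and harmonic means. This substitution is not invertible, and $xy$ is a fixed point:
\[ \theta(xy) = \frac{x+y}{2} \cdot \frac{2xy}{x+y} = xy . \]

\noindent
\underline{Example 2}: Let $\theta = \{x \mapsto 2x, \; y \mapsto 2^m y\}$. The fixed points are the rational functions of $x^m/y$. Thus the degree of a smallest non-trivial fixed point is not bounded in terms of the degree of~$\theta$.

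\medskip
Fixed points of a \emph{given} degree can be found by solving for their coefficients. The difficulty is to know when to stop. This is the discrete-time counterpart of Poincar\'e's problem of recognizing when a differential equation in the plane has a rational first integral. We prove the following, all for two variables.

\begin{itemize}
\item[-] FP is decidable, and so is its ring version. Generators for all the fixed points can be computed, even for several substitutions at once (Theorem~\ref{main}).
\item[-] If $\theta$ is dominant but not invertible, then every non-composite fixed point has degree at most a computable function of the degree of~$\theta$ (Theorem~\ref{bound}; the terms are defined in the next section). This holds for arbitrary complex coefficients.
\item[-] If $\theta$ is dominant and has algebraic coefficients, then the ideal of all polynomial relations between the symbolic initial values and the current values of the loop is computable (Theorem~\ref{ideal}).
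\end{itemize}

\noindent
We give no complexity bounds, and we make no claim about three or more variables.

\section{Definitions}

We collect here the notation and the standard facts that we use. See~\cite{Beauville} for surfaces, \cite{Beardon,Silverman} for rational maps in one variable and heights, and~\cite{Schinzel} for L\"uroth's theorem.

Let $K = \CC(x,y)$, and let $k \subset \CC$ be a number field. A substitution $\theta = \{x \mapsto f_1, y \mapsto f_2\}$ with $f_i \in K$ defines a rational map $f$ of the projective plane~$\PP^2$, and $\theta(t) = t \circ f$. We call $\theta$ \emph{dominant} if $f_1$ and $f_2$ are algebraically independent over~$\CC$. In that case it is an embedding $K \to K$, we put $d = [K : \theta(K)]$, and we call $\theta$ \emph{invertible} if $d = 1$. If $\theta$ is not dominant, then $\theta(t)$ is defined only when the reduced denominator of $t$ is not sent to~$0$, and we require this of a fixed point.

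The \emph{degree} of $t \in K$ is the common degree of two coprime forms in three variables whose quotient is~$t$. The degree $\delta = \deg f$ of $\theta$ is the common degree of three coprime forms defining~$f$. We have $d \le \delta^2$ and $\deg \theta(t) \le \delta \deg t$, and $\deg R(t) = \deg R \cdot \deg t$ for a rational function $R$ of one variable.

By L\"uroth's theorem, every subfield of $K$ of transcendence degree one over $\CC$ has the form~$\CC(t)$. A non-constant $t$ is \emph{non-composite} if $\CC(t)$ is algebraically closed in~$K$. Every non-constant function is therefore a rational function of a non-composite one.

We use freely that first-order sentences about the field $\CC$ with algebraic parameters are decidable, and that they have the same truth value in~$\Qb$.

\begin{lemma}\label{basic}
\begin{enumerate}[label=(\alph*)]
\item If a subfield $\CC(t)$ of $K$ is stable under the action of $\Aut(\CC/k)$ on coefficients, then it has a generator in $k(x,y)$.
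\item If $t$ is non-composite and $R(t)$ is a non-trivial fixed point of $\theta$, then $\theta(t) = g(t)$, where $g$ belongs to the finite group of M\"obius transformations with $R \circ g = R$.
\item Let $\theta$ be dominant, of infinite order and defined over~$k$, and let $\nu = (8[k:\QQ]^2)!$. If $\theta$ has a non-trivial fixed point in~$K$, then it has one in $k(x,y)$, and all its fixed points lie in $\CC(t)$ for a non-composite $t$ with $\theta^\nu(t) = t$. Conversely, if $\theta^\nu$ has a non-trivial fixed point, then so does~$\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector space spanned by the numerator and denominator of $t$ depends only on $\CC(t)$. Its reduced echelon basis is thus fixed by $\Aut(\CC/k)$, and so has coefficients in~$k$.

(b) The image of $f$ is not a point, and $t$ is defined as a map to $\PP^1$ outside finitely many points. So $t \circ f$ makes sense and $R(t \circ f) = R(t)$. Hence $t \circ f$ is algebraic over $\CC(t)$, and it equals $g(t)$ for some rational function~$g$. From $R \circ g = R$ we get $\deg g = 1$.

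(c) If the field of fixed points had transcendence degree two, then $K$ would be finite over it and $\theta$ would have finite order. So the algebraic closure of this field in $K$ is some $\CC(t)$, and by~(a) we may take $t \in k(x,y)$. By~(b), $\theta(t) = g(t)$ with $g \in \PGL_2(k)$ of finite order~$n$. The ratio $\zeta$ of the eigenvalues of $g$ is a primitive $n$-th root of unity, and $\zeta + \zeta^{-1} \in k$. Hence $\sqrt{n/2} \le [\QQ(\zeta):\QQ] \le 2[k:\QQ]$, and $n$ divides~$\nu$. Finally, if $s$ is non-constant and $\theta^\nu(s) = s$, then the coefficients of $\prod_{0 \le i < \nu} (T - \theta^i(s))$ are fixed by~$\theta$ and are not all constant. This proves the converse, and for $s = t$ it gives a fixed point in $k(x,y)$.
\end{proof}

\paragraph{Intersection numbers.}
A \emph{model} is a surface obtained from $\PP^2$ by finitely many blow-ups of points. We identify a real divisor class on a model with its pull-backs to higher models. Any finitely many classes live on a common model, so they can be intersected. Let $H$ be the class of a line. For a non-constant $u \in K$, let $[u]$ be the class of a fibre of $u$, on a model where $u$ is a morphism to~$\PP^1$. These classes are nef, and
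\[ H^2 = 1, \qquad [u]^2 = 0, \qquad H \cdot [u] = \deg u . \]
If $u$ and $v$ are algebraically independent, then $[u] \cdot [v] = [K : \CC(u,v)]$. Otherwise $[u]$ and $[v]$ are proportional. A dominant $f$ acts linearly on classes by pull-back, and
\[ f^*[u] = [\theta(u)], \qquad f^*a \cdot f^*b = d \, (a \cdot b), \qquad H \cdot (f^*)^n H = \deg f^n . \]

By the Hodge index theorem, the intersection form is negative semidefinite on the orthogonal complement of any non-zero nef class. It follows that for nef classes $a, b, c$,
\begin{equation}\label{hodge}
a^2 \, (b \cdot c) \; \le \; 2 \, (a \cdot b)(a \cdot c) .
\end{equation}
Indeed, we may assume $a^2 = 1$. The components $b', c'$ of $b, c$ orthogonal to $a$ satisfy $-b'^2 \le (a \cdot b)^2$ and $-c'^2 \le (a \cdot c)^2$, and the Cauchy--Schwarz inequality gives $b' \cdot c' \le (a \cdot b)(a \cdot c)$.

\paragraph{Heights.}
Let $L = \CC(t)$, and let $\Lb$ be an algebraic closure. A point $P \in \PP^n(L')$, with $L'/L$ finite, is a morphism to $\PP^n$ from the complex curve whose function field is~$L'$. Its \emph{height} $h(P)$ is the degree of the pull-back of $\mathcal{O}(1)$, divided by $[L':L]$. For $P \in \PP^n(L)$ this is the largest degree of coprime polynomial coordinates of~$P$. If the coordinates of a point are forms of degree $e_i$ in the coordinates of $P_i$, with complex coefficients, then its height is at most $\sum e_i h(P_i)$. The height of the coefficient vector of a binary form is the sum of the heights of its roots (Gauss's lemma).

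If $\phi \in L(z)$ has degree $d \ge 2$, we write $h(\phi)$ for the height of its coefficient vector. The usual resultant identities give $|h(\phi(P)) - d \, h(P)| \le (2d-1) h(\phi)$. Hence the \emph{canonical height} $\hat h(P) = \lim h(\phi^n(P))/d^n$ exists, and
\begin{equation}\label{canon}
\hat h(\phi(P)) = d \, \hat h(P), \qquad |\hat h(P) - h(P)| \le 3 h(\phi) .
\end{equation}

\section{Fixed Point Problem}

By Lemma~\ref{basic}(c), for dominant substitutions of infinite order FP is equivalent to the following problem. The other substitutions are easy, and are treated in Section~\ref{simul}.

\begin{description}[align=left]
\item[Input:] A dominant rational map $f$ of $\PP^2$, of infinite order and defined over~$k$.
\item[Question:] Is there a non-constant $t \in \CC(x,y)$ with $t \circ f = t$?
\end{description}

For convergent string rewriting systems, FP is undecidable in general and solvable in polynomial time in the dwindling case~\cite{ACHNP}. For arithmetic, the methods known to us restrict either the loop or the invariant. Rodr\'iguez-Carbonell and Kapur~\cite{RCK} find all polynomial invariants for a class of \emph{solvable} loops, whose variables satisfy linear recurrences. For unrestricted loops one searches up to a degree chosen in advance~\cite{Amrollahi,BMP}, and the same is true of the method of discrete Darboux polynomials~\cite{Celledoni}. With arbitrarily many variables and concrete initial values, computing all polynomial invariants is at least as hard as the Skolem problem~\cite{MMK}. An algorithm for Poincar\'e's problem for plane differential equations was given recently in~\cite{Poincare}. We do not use it: its input is a foliation, and a map does not come with one.

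Invertible maps of the plane are classified by the growth of $\deg f^n$~\cite{DF,Gizatullin}, and for them our task is only to make the classification effective. Most of our work concerns non-invertible maps. Both cases use the next lemma. Viewing $f^*$ as a similarity of the space of all divisor classes is an idea taken from Boucksom, Favre and Jonsson~\cite{BFJ} and Cantat~\cite{Cantat}.

\begin{lemma}\label{growth}
Let $\theta$ be dominant, and let $t$ be a non-trivial fixed point.
\begin{enumerate}[label=(\alph*)]
\item If $d = 1$, then $\deg f^n \le 1 + n^2(\delta - 1)$ for all $n \ge 1$.
\item If $d \ge 2$, $u \in K$ is non-constant and $m = [u] \cdot [t] > 0$, then
\[ \deg t \cdot \limsup_{n \to \infty} \frac{\deg \theta^n(u)}{d^n} \; \le \; 7 \delta m . \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F = [t]$ and $D = \deg t$. On the set of classes $a$ with $a \cdot F = 1$, put $\|a - b\| = \sqrt{-(a-b)^2}$. By the Hodge index theorem this satisfies the triangle inequality. Since $f^*F = F$, the map $T = f^*/d$ preserves this set, and
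\[ \|Ta - Tb\| = d^{-1/2} \, \|a - b\| . \]
Take $a = H/D$.

(a) Here $\|a - T^n a\|^2 = 2(\deg f^n - 1)/D^2$, and $\|a - T^n a\| \le n \|a - Ta\|$.

(b) We have $\|a - Ta\|^2 \le 2 \, a \cdot Ta = 2\delta/(dD^2)$. Summing a geometric series gives, for all~$n$,
\[ \|a - T^n a\|^2 \le \frac{2\delta}{(\sqrt d - 1)^2 D^2} \le \frac{12 \delta}{D^2} . \]
Let $b = [u]/m$. Since $\|T^n a - T^n b\| \to 0$, we get $\limsup \|a - T^n b\|^2 \le 12\delta/D^2$. But
\[ \|a - T^n b\|^2 = \frac{2 \deg \theta^n(u)}{m D d^n} - \frac{1}{D^2}, \]
and the claim follows.
\end{proof}

\subsection{Non-invertible FP problem}

Throughout this subsection $\theta$ is dominant with complex coefficients, $d \ge 2$, and $t$ is a non-composite fixed point. We write $F = [t]$ and $L = \CC(t)$. Our aim is to bound $\deg t$ in terms of~$\delta$. By Lemma~\ref{growth}(b), a large $\deg t$ forces $\deg \theta^n(u)$ to be a very small multiple of~$d^n$. We will usually rule this out by following the orbit of a critical point. The exceptional cases are handled by the next lemma.

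\begin{lemma}\label{aux}
Let $u \in K$ be non-constant, and let $m = [u] \cdot F$.
\begin{enumerate}[label=(\alph*)]
\item If $m > 0$, and $u$ and $\theta(u)$ are algebraically dependent, then $\deg t \le 7\delta m$.
\item In all cases, $\deg t \le 7 \delta^3 \max(m,1) \deg u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $[\theta(u)] \cdot F = f^*[u] \cdot f^*F = dm$.

(a) The class $[\theta(u)]$ is proportional to $[u]$, so it equals $d[u]$. Thus $\deg \theta^n(u) = d^n \deg u \ge d^n$, and Lemma~\ref{growth}(b) applies.

(b) If $m = 0$, then $u \in \CC(t)$ and $\deg t \le \deg u$. By~(a) we may now assume that $u$ and $\theta(u)$ are independent. Then $a = [u] + [\theta(u)]$ has $a^2 \ge 2$, and~\eqref{hodge} gives
\[ \deg t = H \cdot F \le (a \cdot H)(a \cdot F) \le (1+\delta) \deg u \cdot (1+d) m \le 4 \delta^3 m \deg u . \qedhere \]
\end{proof}

Since $t$ is non-composite, $K$ is the function field of a smooth, projective, geometrically irreducible curve $Y$ over~$L$, the generic fibre of~$t$. The number $[u] \cdot F$ is the degree of $u$ as a function on~$Y$. The substitution $\theta$ induces a morphism $\phi : Y \to Y$ over $L$ of degree~$d$, so $Y$ has genus $0$ or $1$ by the Riemann--Hurwitz formula. We call $\phi$ \emph{isotrivial} if the pair $(Y, \phi)$ is isomorphic over $\Lb$ to a pair defined over~$\CC$.

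We need three known facts. Algebraic statements about complex maps apply to $\phi$, because $\Lb$ is isomorphic to $\CC$ as an abstract field.

\begin{description}[align=left]
\item[(F1)] For each prime $p \ge 5$, the number of points of $Y(\Lb)$ of exact period $p$ is between $p$ and~$4d^p$, and each of them has an infinite backward orbit. In genus~$0$ see~\cite{INBaker} and~\cite{Beardon}. In genus~$1$, take a fixed point as the origin. Then $\phi$ is an unramified endomorphism, given by a complex number $\alpha$ with $|\alpha|^2 = d$, and $\phi^p$ has $|\alpha^p - 1|^2 > |\alpha - 1|^2$ fixed points.

\item[(F2)] (M.~Baker~\cite{MBaker}.) If $\phi \in L(z)$ has degree at least two and is not isotrivial, then every point of $\PP^1(\Lb)$ with an infinite forward orbit has positive canonical height.

\item[(F3)] (Thurston rigidity~\cite{DH,McMullen}.) Suppose that $Y$ has genus $0$ and every critical point of $\phi$ has a finite forward orbit. Then over $\Lb$ either $\phi$ is conjugate to a map with coefficients in~$\Qb$, or it is a \emph{flexible Latt\`es map}. The latter means that there are an elliptic curve $\EE$ and a quotient map $\pi : \EE \to \EE/\{\pm 1\} \cong Y$ such that $\phi(\pi(P)) = \pi(\alpha P + Q)$, where $\alpha \in \ZZ$, $\alpha^2 = d$ and $2Q = 0$. In that case the forward orbits of the critical values together form the set of four branch points of~$\pi$~\cite{Milnor}.
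\end{description}

Fix a model on which $t$ is a morphism. The Galois orbits of points $P \in Y(\Lb)$ correspond to the irreducible curves $E_P$ on this model on which $t$ is not constant, and $E_P$ has function field~$L(P)$. We call $P$ \emph{hidden} if $E_P$ is contracted to a point of~$\PP^2$, and \emph{visible} otherwise. In the second case we also regard $E_P$ as a plane curve. Only finitely many points are hidden, but we have no bound on their number.

Let $J$ be the plane curve defined by the Jacobian determinant of the three forms defining~$f$. It has degree $3\delta - 3$. If $P$ is visible and $E_P \not\subseteq J$, then $f$ is a local isomorphism at a general point of~$E_P$. Therefore:
\begin{equation}\label{jac}
\text{if $P$ is visible, and $P$ is critical or $\phi(P)$ is hidden, then } E_P \subseteq J .
\end{equation}

\begin{lemma}\label{visible}
Among the first $3\delta$ primes greater than $128\delta^2$ there is a prime $p$ such that all points of exact period $p$ are visible. The union $W$ of the corresponding plane curves has degree at most $\delta^p + 1$.
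\end{lemma}

\begin{proof}
The curve $J$ has fewer than $3\delta$ components, and Galois conjugate points cannot fall into cycles of different lengths. So we can choose $p$ such that no visible point $P$ with $E_P \subseteq J$ falls into a cycle of length~$p$. Suppose a point of exact period $p$ is hidden. Its backward orbit is infinite, so it contains a visible point, and hence a visible point $P$ with $\phi(P)$ hidden. By~\eqref{jac} this contradicts the choice of~$p$.

The map $f^p = (G_0 : G_1 : G_2)$ restricts to the identity on each component of~$W$, but is not the identity. So $W$ lies in the zero set of a non-zero form $x_i G_j - x_j G_i$, whose degree is at most $\delta^p + 1$.
\end{proof}

We fix these $p$ and $W$ for the rest of the subsection. Let $Z \subset Y(\Lb)$ be the set of points of exact period~$p$, and let $r = |Z|$. Then $128d < r \le 4d^p$. The numbers $p$, $r$ and $\deg W$ are all bounded by computable functions of~$\delta$.

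\begin{lemma}\label{iso}
Let $Y$ be any curve of genus at most one over $L$, and let $\phi : Y \to Y$ be isotrivial of degree $d \ge 2$. Then there is a function $u \in L(Y)$, of degree between $1$ and $2(4d^5)^5$ on~$Y$, such that $u$ and $u \circ \phi$ are algebraically dependent over~$\CC$.
\end{lemma}

\begin{proof}
Let $\iota : Y \to Y_0$ be an isomorphism over $\Lb$ that carries $\phi$ to $\phi_0$, where $(Y_0, \phi_0)$ is defined over~$\CC$. Let $\Gamma$ be the group of automorphisms of $Y_0$ over $\Lb$ that commute with~$\phi_0$. It permutes the points of exact period~$5$, all of which lie in $Y_0(\CC)$. An automorphism of a curve of genus at most one is determined by its values at five points. So by~(F1) we have $|\Gamma| \le (4d^5)^5$, and each element of $\Gamma$ is defined over~$\CC$.

The curve $Y_0/\Gamma$ has genus at most one, so there is a non-constant $\Gamma$-invariant $w \in \CC(Y_0)$ of degree at most~$2|\Gamma|$. Put $u = w \circ \iota$. Each conjugate of $\iota$ under $\Gal(\Lb/L)$ has the form $\gamma \circ \iota$ with $\gamma \in \Gamma$. Hence $u \in L(Y)$. Both $u$ and $u \circ \phi = w \circ \phi_0 \circ \iota$ come from $\CC(Y_0)$, which has transcendence degree one.
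\end{proof}

\begin{lemma}\label{elliptic}
Suppose that $\phi$ is not isotrivial, and that either $Y$ has genus one or $\phi$ is a flexible Latt\`es map. Then $\deg t \le 7\delta^3 r \deg W$.
\end{lemma}

\begin{proof}
Let $P \in Z$. We first find an elliptic curve over $L(P)$ with $j$-invariant outside $\CC$ and with a rational point of finite order greater than~$16$.

Suppose $Y$ has genus one, and take a fixed point in $Y(\Lb)$ as the origin. If $j(Y) \in \CC$, then the curve and all its endomorphisms are defined over $\CC$ up to isomorphism, and $\phi$ is isotrivial. So $j(Y)$ is transcendental, and $\phi$ is multiplication by an integer $\alpha$ with $\alpha^2 = d$. The point $P$ is torsion, and its order is at least $p$ because its orbit consists of multiples of~$P$. The divisor $(\phi(P)) - (P)$ gives an $L(P)$-rational point of the Jacobian of~$Y$. Its order is that of $(\alpha - 1)P$, which is at least $p/|\alpha - 1| > 16$.

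Suppose $\phi$ is a flexible Latt\`es map. Again $j(\EE) \notin \CC$, since otherwise $\phi$ is isotrivial. By~(F3) the branch set of $\pi$ is defined over $L$, and it does not contain~$P$. Choose $q \in L(Y)$ having odd order exactly at the branch points, with $q(P) \ne 0, \infty$. The double cover $w^2 = q/q(P)$ of $Y$ is defined over $L(P)$, and over $\Lb$ it is isomorphic to~$\pi$. Its two points above $P$ are $L(P)$-rational, and they correspond to points $\pm P'$ of~$\EE$. Their difference gives a rational point of the Jacobian with the same order as~$2P'$. Now $P'$ is torsion because $P$ is periodic, and the orbit of $P$ lies in $\pi(\ZZ P' + \EE[2])$. So $p \le 8 \ord(2P')$, and $\ord(2P') > 16$.

In both cases we obtain a non-constant rational map from $E_P$ to a modular curve $X_1(N)$ with $N > 16$. These curves have genus at least two, and hence so does the normalization of~$E_P$.

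Take a model $S$ on which $t$ is a morphism and $E = E_P$ is smooth, and let $K_S$ be its canonical class. Since $S$ is rational, $h^0(S, K_S + E)$ equals the genus of~$E$. Let $u$ be the quotient of two independent sections. Then $K_S + E - [u]$ is effective on a suitable model. As $H$ and $F$ are nef,
\[ \deg u \le (K_S + E) \cdot H \le \deg W, \qquad [u] \cdot F \le (K_S + E) \cdot F \le r . \]
Here we used $K_S \cdot H = -3$, $K_S \cdot F \le 0$ and $E \cdot F = [L(P):L]$. Now apply Lemma~\ref{aux}(b).
\end{proof}

When $Y$ has genus zero, it is isomorphic to $\PP^1$ over $L$ by Tsen's theorem. Thus $K = \CC(t,z)$ and $\theta(z) = \phi(z) \in L(z)$ for some~$z$. We have no control yet over the change of variables from $(x,y)$ to $(t,z)$, but we can control its result. The argument is of Noether--Fano type, and uses the minimal models of plane curves studied by Iitaka~\cite{Iitaka}.

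\begin{lemma}\label{height}
If $Y$ has genus zero, then $z$ can be chosen so that
\[ h(\phi) \le 4(2d+1)(d+1)(r + \deg W) . \]
\end{lemma}

\begin{proof}
Consider the Hirzebruch surfaces $\Sigma \to \PP^1$ whose generic fibre is identified with~$Y$. Such a surface has a section $S_0$ with $S_0^2 = -e \le 0$, and its canonical class is $K_\Sigma = -2S_0 - (e+2)F$. Let $C$ be the closure of $Z$ in~$\Sigma$. It is a reduced curve that contains no fibre, and its class is $rS_0 + bF$ for some integer~$b$. Either $C$ or $C - S_0$ is effective and does not contain~$S_0$. Hence $b \ge (r-1)e$, and $C^2 = r(2b - re) \ge 0$.

Choose $\Sigma$ with $C^2$ minimal. An elementary transformation at a point where $C$ has multiplicity $\mu$ changes $C^2$ by $-\mu^2 + (r - \mu)^2 = r(r - 2\mu)$. So all multiplicities of $C$ are at most $r/2$, and the same then holds at infinitely near points.

Let $S$ be a model that is also obtained from $\Sigma$ by blow-ups. Let $E_i$ be the total transforms of the exceptional curves over~$\Sigma$, let $\mu_i$ be the corresponding multiplicities of~$C$, and let $\tilde C$ be the strict transform of~$C$. Then
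\[ rK_S + 2\tilde C = (2b - re - 2r)F + \sum_i (r - 2\mu_i) E_i , \]
and the last sum is effective. The image of $\tilde C$ in $\PP^2$ is~$W$. Intersecting with $H$ gives
\[ (2b - re - 2r) \deg t \le 2 \deg W - 3r . \]
Since $\deg t \ge 1$, we get $2b - re \le 2r + 2\deg W$. Also $re \le rb/(r-1) \le 3b/2$. Thus $b \le 4(r + \deg W)$.

Let $z$ be the quotient of two general sections of the base-point-free class $S_0 + eF$. It has degree one on $Y$, it is finite at the points of~$Z$, and its degree on each component of $C$ is at most $C \cdot (S_0 + eF) = b$. So in the coordinate $z$ every point of $Z$ has height at most~$b$.

Take $2d+1$ distinct points $z_i \in Z$, and consider the linear equations
\[ A(z_i) - \phi(z_i) B(z_i) = 0 \]
for the $2d+2$ coefficients of polynomials $A, B$ of degree at most~$d$. Write $\phi = A_0/B_0$ in lowest terms. For any solution, $AB_0 - BA_0$ has degree at most $2d$ and has $2d+1$ roots, so it vanishes. Hence the solutions are the scalar multiples of $(A_0, B_0)$, and the coefficient vector of $\phi$ is proportional to the vector of signed maximal minors of the system. Since $\phi(z_i) \in Z$, each row has height at most $(d+1)b$. Therefore $h(\phi) \le (2d+1)(d+1)b$.
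\end{proof}

Maps of bounded degree and height form a family with finitely many parameters. This allows us to make~(F2) uniform.

\begin{lemma}\label{gap}
Given $d \ge 2$ and an integer $h_0 \ge 0$, one can compute an integer $N$ such that every $\phi \in L(z)$ of degree $d$ and height at most $h_0$ has one of the following properties:
\begin{enumerate}[label=(\roman*)]
\item some critical point $c$ has $\hat h(c) \ge d^{-N}$;
\item there is $u \in L(z)$, of degree between $1$ and $N$ in~$z$, such that $u$ and $u \circ \phi$ are algebraically dependent over~$\CC$;
\item every critical point has a finite forward orbit.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi$ as a quotient of polynomials of degree at most $h_0$ in $t$ and at most $d$ in~$z$. The coefficient vectors for which $\phi$ has degree exactly $d$ form a constructible subset $\mathcal{R}$ of a complex affine space. Let $c_1, \ldots, c_{2d-2}$ be the critical points, listed with multiplicity. They are the roots of a binary form $\omega$, the Jacobian of the two binary forms defining~$\phi$. For $n \ge 1$ consider the conditions:
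\begin{description}[align=left]
\item[$(A_n)$] $\sum_i h(\phi^n(c_i)) \ge (2d-2)(3h_0 + 1)$;
\item[$(B_n)$] there is a quotient $u$ of polynomials in $t, z$ of degree at most~$n$, with $\partial u/\partial z \ne 0$, such that the Jacobian of $u$ and $u \circ \phi$ with respect to $t, z$ is zero;
\item[$(C_n)$] each $c_i$ satisfies $\phi^j(c_i) = \phi^l(c_i)$ for some $0 \le j < l \le n$.
\end{description}
Each can be written effectively as a first-order condition on the coefficients of~$\phi$. This is clear for~$(B_n)$. The sum in $(A_n)$ is the height of the binary form with roots $\phi^n(c_i)$. That form is a resultant, and it has height at most $l$ if and only if it is proportional to a non-zero form whose coefficients are polynomials in $t$ of degree at most~$l$. Condition $(C_n)$ says that $\omega$ divides, over~$L$, the $(2d-2)$-th power of the product of the binary forms that express the equations $\phi^j = \phi^l$. This is a rank condition on a matrix of polynomials in~$t$.

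Every $\phi \in \mathcal{R}$ satisfies one of these conditions for some~$n$. If $\phi$ is isotrivial, this follows from Lemma~\ref{iso}. Otherwise, by~(F2), either all critical orbits are finite or the heights along one of them tend to infinity.

Since $\CC$ is uncountable, a cover of a constructible set by countably many constructible sets has a finite subcover. So for some $N$ the sentence ``every $\phi \in \mathcal{R}$ satisfies $(A_n)$, $(B_n)$ or $(C_n)$ for some $n \le N$'' is true. We find such an $N$ by deciding these sentences for $N = 1, 2, \ldots$ in turn.

Clearly $(B_n)$ implies~(ii) and $(C_n)$ implies~(iii). If $(A_n)$ holds, then $h(\phi^n(c_i)) \ge 3h_0 + 1$ for some~$i$. By~\eqref{canon} we get $d^n \hat h(c_i) \ge 1$, which gives~(i).
\end{proof}

It remains to relate the orbit of a critical point to degrees in the original variables $x, y$. The next lemma applies whether or not the critical point is hidden.

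\begin{lemma}\label{critical}
If $K = \CC(t,z)$ and $c$ is a critical point of $\phi \in L(z)$, then $\hat h(c) \cdot \deg t \le 21 \delta^2$.
\end{lemma}

\begin{proof}
Let $w = \theta^n(z)$, so that $w(c) = \phi^n(c)$. Work on a model where $w$ and $t$ are morphisms. The degree of $w$ on $E_c$ is $[w] \cdot E_c$, and so $h(\phi^n(c)) \le [w] \cdot E_c$.

If $c$ is visible, then by~\eqref{jac} the curve $E_c$ is a component of the total transform of~$J$. As $[w]$ is nef, $[w] \cdot E_c \le (3\delta - 3) \deg w$.

If $c$ is hidden, let $E_1, E_2, \ldots$ be the total transforms of the exceptional curves over~$\PP^2$. Together with $H$ they form an orthogonal basis of the classes on the model, and $E_i^2 = -1$. So $[w]^2 = 0$ gives $\sum_i ([w] \cdot E_i)^2 = (\deg w)^2$. The curve $E_c$ is a component of some~$E_i$, and thus $[w] \cdot E_c \le [w] \cdot E_i \le \deg w$.

In both cases $h(\phi^n(c)) \le 3\delta \deg \theta^n(z)$. Divide by $d^n$ and apply Lemma~\ref{growth}(b) with $u = z$ and $m = 1$.
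\end{proof}

The lemmas combine to give the degree bound.

\begin{theorem}\label{bound}
There is a computable non-decreasing function $B$ with the following property. If $\theta$ is a dominant, non-invertible substitution in two variables of degree $\delta$ with complex coefficients, then every non-composite fixed point of $\theta$ has degree at most~$B(\delta)$. Consequently, FP is decidable for dominant, non-invertible substitutions in two variables over number fields.
\end{theorem}

\begin{proof}
Let $t$ be a non-composite fixed point. If $\phi$ is isotrivial, then Lemmas~\ref{iso} and~\ref{aux}(a) give $\deg t \le 14\delta(4d^5)^5$. Assume that it is not. If $Y$ has genus one or $\phi$ is a flexible Latt\`es map, then $\deg t \le 7\delta^3 r \deg W$ by Lemma~\ref{elliptic}.

In the remaining case $Y$ has genus zero and, by~(F3), some critical point has an infinite orbit. Lemma~\ref{height} provides a coordinate $z$ with $h(\phi) \le h_0$, where $h_0$ is computable from~$\delta$. Let $N$ be given by Lemma~\ref{gap}. Property~(iii) fails. Property~(ii) gives $\deg t \le 7\delta N$ by Lemma~\ref{aux}(a), and property~(i) gives $\deg t \le 21\delta^2 d^N$ by Lemma~\ref{critical}. Since $2 \le d \le \delta^2$, all these bounds are at most a computable function $B(\delta)$, which we may take to be non-decreasing.

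Now let $\theta$ be defined over~$k$, and let $\nu$ be as in Lemma~\ref{basic}(c). The substitution $\theta^\nu$ is non-invertible and has degree at most~$\delta^\nu$. So $\theta$ has a non-trivial fixed point if and only if $\theta^\nu$ has one of degree at most $B(\delta^\nu)$. This is a first-order sentence about~$\CC$, and we can decide it.
\end{proof}

\noindent
Example~2 shows that the degree bound fails for invertible substitutions.

\subsection{Invertible FP problem}

We use the following classification~\cite{DF,Gizatullin}. If $f$ is invertible and of infinite order, then one of four cases occurs. Conjugation here means conjugation by an invertible substitution.

\begin{enumerate}
\item The sequence $\deg f^n$ is bounded. Then $f$ is conjugate to a map $(\alpha x, \beta y)$ or $(\alpha x, y + 1)$~\cite{BD}.
\item It grows linearly. Then $f$ is conjugate to a \emph{triangular} map $(g(x), A(x) \cdot y)$, where $g \in \PGL_2(\CC)$, and $A \in \PGL_2(\CC(x))$ acts on $y$ as a M\"obius transformation.
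\item It grows quadratically. Then $f$ preserves a fibration by curves of genus one, and it acts on the base with finite order~\cite{CF}. In particular it has a non-trivial fixed point.
\item It grows exponentially.
\end{enumerate}

\noindent
The type of growth is invariant under conjugation. If $f$ is defined over $\Qb$, then the conjugations in cases 1 and~2 can be made over $\Qb$, because the existence of one of a given degree is a first-order statement. We also use that the multiplicative relations among given non-zero algebraic numbers are computable~\cite{Masser}.

\begin{lemma}\label{triangular}
Let $f = (g(x), A(x) \cdot y)$ be a triangular map over $\Qb$, with $g$ of infinite order. One can decide whether $\deg f^n$ is bounded. If it is not, then $f$ has no non-trivial fixed point.
\end{lemma}

\begin{proof}
Suppose $t$ is a non-trivial fixed point. Then $t \notin \CC(x)$, because $g$ has infinite order. So $a = [x] + [t]$ satisfies $a^2 > 0$ and $f^*a = a$. By~\eqref{hodge}, $a^2 \deg f^n \le 2(a \cdot H)^2$. This proves the second claim.

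For the first claim, note that $f^n = (g^n(x), A_n(x) \cdot y)$, where $A_n(x) = A(g^{n-1}(x)) \cdots A(g(x)) A(x)$. For $b \in \PP^1(\CC)$ and $M \in \PGL_2(\CC(x))$ put
\[ \ell_b(M) = \ord_b (\det M) - 2 \min_{i,j} \ord_b (M_{ij}) . \]
This is the distance by which $M$ moves the base vertex $o$ of the Bruhat--Tits tree of lattices at~$b$. So $\ell_b$ is subadditive, and multiplying on either side by a matrix with $\ell_b = 0$ does not change it. The sum $\sum_b \ell_b(M)$ is twice the largest degree of coprime polynomial entries of~$M$. Thus we must decide whether $\sum_b \ell_b(A_n)$ is bounded.

First let $b$ be one of the at most two fixed points of~$g$. The semilinear map $v(x) \mapsto A(x)^{-1} v(g(x))$ induces an isometry $\gamma$ of the tree, and $\ell_b(A_n)$ is the distance from $o$ to $\gamma^n(o)$. An isometry of a tree has bounded orbits if and only if $\gamma^2$ moves $o$ no farther than $\gamma$ does. So $\ell_b(A_n)$ is bounded if and only if $\ell_b(A_2) \le \ell_b(A)$.

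All other orbits of $g$ are infinite. Only those that meet the finite set $\Lambda = \{b : \ell_b(A) > 0\}$ contribute to the sum. In a suitable coordinate $g$ is $\alpha x$ or $x + 1$, so we can compute which points of $\Lambda$ lie in a common orbit, and at what distance. For such an orbit let $b_0$ and $g^{l-1}(b_0)$ be its first and last points in~$\Lambda$, and put $I = \{b_0, \ldots, g^{l-1}(b_0)\}$. For $b$ in this orbit consider the segment $\{b, \ldots, g^{n-1}(b)\}$, with $n \ge l$. If it misses $I$, then $\ell_b(A_n) = 0$. If it contains~$I$, which happens for $n - l + 1$ points~$b$, then $\ell_b(A_n) = \ell_{b_0}(A_l)$. At most $2l$ points $b$ remain, and each contributes at most $\sum_{b'} \ell_{b'}(A)$. So the contribution of the orbit is bounded if and only if $\ell_{b_0}(A_l) = 0$. This leaves finitely many conditions to check.
\end{proof}

\begin{theorem}\label{invertible}
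FP is decidable for invertible substitutions of infinite order in two variables over number fields.
\end{theorem}

\begin{proof}
Run four searches in parallel.
\begin{itemize}
\item[-] Look for a non-trivial fixed point in $k(x,y)$. If one is found, answer yes.
\item[-] Look for $n$ with $\deg f^n > 1 + n^2(\delta - 1)$. If one is found, answer no, by Lemma~\ref{growth}(a).
\item[-] Look for a conjugate over $\Qb$ that is triangular, with $g$ of infinite order and with unbounded degrees. If one is found, answer no, by Lemma~\ref{triangular}.
\item[-] Look for a conjugate over $\Qb$ of the form $(\alpha x, \beta y)$ or $(\alpha x, y+1)$. In the first case answer yes if and only if $\alpha^i \beta^j = 1$ for some integers $(i,j) \ne (0,0)$. In the second case answer yes if and only if $\alpha$ is a root of unity.
\end{itemize}
The last answer is correct. If the condition holds, a monomial is fixed. If it fails, the iterates are Zariski dense in the group $\CC^* \times \CC^*$ or $\CC^* \times \CC$, which has a dense orbit in the plane.

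If there is a non-trivial fixed point, the first search halts. Otherwise case~3 of the classification does not occur, and in case~2 the map $g$ has infinite order. So one of the other three searches halts.
\end{proof}

\section{Simultaneous Fixed Point Problem}\label{simul}

A loop whose body chooses freely among several branches leads to the following problem. For $s = 1$ it contains FP.

\begin{description}[align=left]
\item[Input:] A number field $k$ and substitutions $\theta_1, \ldots, \theta_s$ in the variables $x, y$ over~$k$.
\item[Question:] Which $t \in k(x,y)$ satisfy $\theta_1(t) = \cdots = \theta_s(t) = t$?
\end{description}

We need two more known results about the group of invertible substitutions over~$k$. Serre~\cite{Serre} gave an explicit bound, computable from~$k$, on the orders of its finite subgroups. So we can decide whether finitely many given elements generate a finite group. Cantat~\cite{Cantat} proved that every finitely generated subgroup is virtually solvable or contains a non-abelian free group. So an infinite, finitely generated subgroup contains an element of infinite order, and we can find one by enumeration.

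\begin{theorem}\label{main}
Given finitely many substitutions in two variables over a number field~$k$, one can compute generators of the field of their common fixed points in $k(x,y)$. If the substitutions are polynomial, one can also compute generators of the algebra of their common fixed points in $k[x,y]$. In particular, FP and its ring version are decidable in two variables.
\end{theorem}

\begin{proof}
Suppose first that the $\theta_i$ are invertible and generate a finite group~$G$. Then the field is generated by the coefficients of $\prod_{\gamma \in G} (T - \gamma(x) - U\gamma(y))$, as a polynomial in $T$ and~$U$. In the polynomial case, by Noether's theorem, the algebra is generated by the $G$-averages of the monomials of degree at most $|G|$ in the elements $\gamma(x), \gamma(y)$.

In every other case we either show that all common fixed points are constant, or find a non-constant $u \in k(x,y)$ such that all of them are algebraic over~$\CC(u)$. If some $\theta_i$ is not dominant, its fixed points lie in $\CC(\theta_i(x), \theta_i(y))$. We then take for $u$ a non-constant one of these two functions, if there is one. If all $\theta_i$ are dominant, let $\theta$ be a non-invertible $\theta_i$ or, if there is none, an element of infinite order in the group they generate. By Theorems~\ref{bound} and~\ref{invertible} we can decide whether $\theta$ has a non-trivial fixed point. If it does, we find one by enumeration, and by Lemma~\ref{basic}(c) it serves as~$u$.

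By Lemma~\ref{basic}(a), the algebraic closure of $\CC(u)$ in $K$ is $\CC(t)$ for some $t \in k(x,y)$. Its generators are the functions of least positive degree whose Jacobian with $u$ is zero. We can compute this degree, and then find $t$ by enumeration.

Test whether each $\theta_i(t)$ is defined and equals $g_i(t)$ for some $g_i \in \PGL_2(k)$, and whether the $g_i$ generate a finite group~$G$. (Serre's bound applies to $\PGL_2(k)$ as well.) If not, then all common fixed points are constant, by Lemma~\ref{basic}(b). If so, they form the field $k(t)^G = k(v)$, where $v$ is any non-constant coefficient of $\prod_{g \in G} (T - g(t))$.

It remains to compute $k(v) \cap k[x,y]$. Write $v = P/Q$ with coprime polynomials $P, Q$. A non-constant element of $k(v)$ has the form $R_1(P,Q)/R_2(P,Q)$, with coprime binary forms $R_1, R_2$ of the same positive degree, and this fraction is in lowest terms. If it is a polynomial, then each linear factor of $R_2$ is constant at $(P,Q)$. So the intersection is $k$ unless $1$ lies in the span of $P$ and~$Q$. If it does, let $1, P'$ be a basis of that span. The same argument shows that the intersection is $k[P']$.
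\end{proof}

\noindent
Unlike the methods of~\cite{Amrollahi,BMP,Celledoni,RCK}, this requires neither a special form of the loop nor a degree chosen in advance. On the other hand, those methods are not limited to two variables.

\section{Loop Invariant Problem}

A fixed point $t$ yields the invariant $t(X,Y) = t(x,y)$, where $x, y$ are the initial values of the loop and $X, Y$ are its current values. We end by showing that the fixed points determine every polynomial invariant in these four quantities.

\begin{description}[align=left]
\item[Input:] A dominant substitution $\theta$ in the variables $x, y$ over a number field~$k$.
\item[Question:] Which $R \in k[x,y,X,Y]$ satisfy $R(x, y, \theta^n(x), \theta^n(y)) = 0$ for all $n \ge 0$?
\end{description}

These polynomials form an ideal~$I(\theta)$. The link between general orbits and first integrals is due to Amerik and Campana~\cite{AC}; we include the short argument for the plane.

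\begin{theorem}\label{ideal}
Given a dominant substitution $\theta$ in two variables over a number field, one can compute generators of~$I(\theta)$.
\end{theorem}

\begin{proof}
If $\theta$ has finite order, then $I(\theta)$ is the ideal of a finite union of graphs, and we compute it by elimination. Otherwise the points $P_n = (\theta^n(x), \theta^n(y))$ of $K^2$ are distinct.

Suppose $I(\theta) \ne 0$. The polynomials in $K[X,Y]$ that vanish at all but finitely many $P_n$ then form a non-zero proper ideal. It is principal, because polynomials with no common factor have only finitely many common zeros. Let $R$ be a generator with one coefficient equal to~$1$. Applying $\theta$ to the coefficients of $R$ gives another member of this ideal, with the same monomials. So the coefficients of $R$ are fixed points. They are not all constant, because each $\theta^n$ is dominant. Hence $I(\theta) = 0$ whenever $\theta$ has no non-trivial fixed point.

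If it has one, the proof of Theorem~\ref{main} gives a non-composite $t \in k(x,y)$ with $\theta(t) = g(t)$, where $g$ has finite order~$l$. Write $g^i(t) = A_i/B_i$ in lowest terms, and put
\[ R_i = A_0(X,Y) B_i(x,y) - B_0(X,Y) A_i(x,y) \qquad (0 \le i < l) . \]
As $t$ is non-composite, the $R_i$ define distinct irreducible curves over~$K$, and as polynomials in $X, Y$ they are primitive over $k[x,y]$. The curve $R_i = 0$ contains the infinitely many points $P_n$ with $n \equiv i \pmod l$. By Gauss's lemma, $I(\theta)$ is generated by $R_0 R_1 \cdots R_{l-1}$.
\end{proof}

\end{document}
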